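# THE NARROWEST CORRIDOR THAT TIMING CAN GUARANTEE FOR CUBIC SPLINE TRAJECTORIES OF MANIPULATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** The interval times of a cubic spline trajectory determine its path as well as its speed. This paper asks how close to the polygon of the via points the path can be kept by timing alone. For rest-to-rest $C^2$ splines whose consecutive via points are distinct, and for any relative placement of the two free knots, exactly one timing up to scale makes velocity and acceleration orthogonal at every via point. With this timing each leg stays within $\sqrt3/8$ chord lengths of its chord, in Euclidean joint space of any dimension. With two or more joints, no smaller constant holds for all via point sequences. The same constant is optimal for closed splines, where the known guarantee is $3/4$. A condition for feasibility under torque limits follows. It is sharp among dynamic models with arbitrary potential forces.

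## 1. INTRODUCTION.

A common way to plan a manipulator movement is to interpolate joint-space via points with the cubic spline of Lin, Chang and Luh [2], and then to optimize the interval times. Piazzi and Visioli [3] solved this problem globally under kinematic limits. Guarino Lo Bianco and Piazzi [1] treated torque and Cartesian velocity limits by semi-infinite optimization.

Proposition 1 of [1] states that a rest-to-rest problem is feasible when the torque limits exceed the gravity load throughout the work envelope. Its proof slows down a uniformly timed spline and takes for granted that this spline remains in the envelope. Slowing down does not change the path, however, and interpolating splines overshoot. Only the ratios of the interval times can correct this. We therefore ask: *how much room around the via point polygon guarantees that some timing keeps the spline inside?*

The closest results come from geometric design and concern explicit timing rules. Lee [4] proposed the centripetal rule, in which times are proportional to square roots of chord lengths. Floater [5] proved that the closed centripetal cubic spline stays within $3/4$ of a chord length from each chord. To our knowledge this is the best bound of its kind for $C^2$ cubic splines. Related bounds are known for subdivision curves [6], for $C^1$ Catmull–Rom splines [7] and for non-polynomial splines [8]. These are different curves from the ones used in [1–3].

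Timings have also been defined implicitly, by minimizing the acceleration energy (Marin [9], who treated scalar data in detail) or by matching arc length [10]. We know of no determination of the best deviation constant over all timings.

We show that this constant is $\sqrt3/8\approx0.2165$ for two or more joints. It is achieved by making the tangential acceleration vanish at each via point. On a single cubic with prescribed end directions, this is the stationarity condition behind the optimized geometric Hermite curves of Yong and Cheng [11]. Here the directions are unknown, and the condition is imposed on the whole $C^2$ spline. The telescoping sums used below are variants of the classical integration-by-parts identity for spline energy.

The problem is posed in §2. In §3 the timing is shown to exist, to be unique and to obey the bound (Proposition 1). Optimality is proved in §4 (Proposition 2), where closed splines are also treated (Proposition 3). The consequence for torque feasibility is drawn in §5 (Proposition 4), and §6 gives an example.

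**Notation.** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The segment joining $q$ and $q'$ is $[q,q']$, and $x_+:=\max\{x,0\}$.

## 2. SPLINE TRAJECTORIES AND THEIR TIMINGS.

Let $q_0,\dots,q_N\in\mathbb R^m$, $N\ge2$, be via points with $\Delta_i:=q_i-q_{i-1}\ne0$, reached at times $t_0<\dots<t_N$. The motion on $[t_{i-1},t_i]$ is called *leg* $i$. Legs $2,\dots,N-1$ are the *inner* legs. Set
$$h_i:=t_i-t_{i-1},\qquad L_i:=\|\Delta_i\|,\qquad d_i:=\Delta_i/h_i .$$

As in [1, 2], two knots with free positions are added at the times $t_1-\ell h_1$ and $t_{N-1}+\ell'h_N$, where $\ell,\ell'\in(0,1)$. The trajectory $p$ is the $C^2$ cubic spline with $p(t_j)=q_j$ and with zero velocity and acceleration at both ends. A *timing* $(h,\ell,\ell')$ is thus equivalent to the $N+2$ interval times of [1].

Write $v_j:=\dot p(t_j)$ and $a_j:=\ddot p(t_j)$. On an inner leg,
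$$h_ia_{i-1}=6d_i-4v_{i-1}-2v_i,\qquad h_ia_i=2v_{i-1}+4v_i-6d_i. \tag{1}$$
On the first leg the acceleration is piecewise linear, with nodal values $0,b,a_1$. Integration gives $2v_1=h_1(b+\ell a_1)$ and $6d_1=h_1((1+\ell)b+\ell^2a_1)$. Hence $h_1b=6d_1-2\ell v_1$ and, treating the last leg symmetrically,
$$h_1a_1=\lambda(v_1-\kappa d_1),\qquad h_Na_{N-1}=-\lambda'(v_{N-1}-\kappa'd_N). \tag{2}$$
Here $\lambda:=2(1+\ell)/\ell$ and $\kappa:=3/(1+\ell)$, and $\lambda',\kappa'$ are defined likewise from $\ell'$. Equating the two expressions for each $a_j$ gives a strictly diagonally dominant system for the velocities. The spline is therefore unique, and $v_j,a_j$ depend analytically on the via points and on $h$.

The joint torques are
$$\tau=M(p)\ddot p+c(p,\dot p)+g(p), \tag{3}$$
with $c$ quadratic in $\dot p$. All coefficients, and the Jacobian of the arm, are assumed continuous on $\mathbb R^m$. A timing is *feasible* for the problem of [1] if $|\tau_k|\le\hat\tau_k$ at all times, the linear and angular tool speeds respect given positive limits, and every interval time is at least a given $\nu>0$.

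Call a timing *balanced* if
$$\Psi_j:=\langle v_j,a_j\rangle=0,\qquad j=1,\dots,N-1. \tag{4}$$
Multiplying $h$ by a positive number affects neither this property nor the path.

## 3. THE BALANCED TIMING.

**Proposition 1** *For any via points with all $\Delta_i\neq0$ and any $\ell,\ell'\in(0,1)$, there is exactly one balanced $h$ with $h_1=1$. It depends analytically on the via points, and its trajectory satisfies*
$$\operatorname{dist}\big(p(t),[q_{i-1},q_i]\big)\le\frac{\sqrt3}{8}L_i,\qquad t\in[t_{i-1},t_i],\quad i=1,\dots,N. \tag{5}$$
*On every inner leg, $\|\dot p\|\le\frac32L_i/h_i$. If $m=1$, then $p$ is monotone on every leg.*

The proof rests on four lemmas.

### 3.1 ESTIMATES ON ONE LEG.

On an inner leg put $e:=v_{i-1}+v_i-d_i$ and $f:=v_i-v_{i-1}$. Expanding (1) gives
$$h_i(\Psi_i-\Psi_{i-1})=\|f\|^2+3\|e\|^2-3\|d_i\|^2. \tag{6}$$

**Lemma 1** *An inner leg with $\Psi_{i-1}=\Psi_i$ satisfies (5) and $\|\dot p\|\le\frac32\|d_i\|$.*

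*Proof:* Let $\theta:=(t-t_{i-1})/h_i$ and $w:=\theta(1-\theta)\in[0,\frac14]$. The Hermite formula reads
$$p=q_{i-1}+\phi(\theta)\Delta_i+\tfrac12h_iw\,[(1-2\theta)e-f],$$
$$\dot p=(\tfrac12+3w)d_i+\big[\tfrac12(1-6w)e+(\theta-\tfrac12)f\big],$$
where $\phi(0)=0$, $\phi(1)=1$ and $\phi'=\frac12+3w>0$. In particular $q_{i-1}+\phi\Delta_i$ lies on the chord.

By (6) and the Cauchy–Schwarz inequality, $\|xe+yf\|\le\sqrt{x^2+3y^2}\,\|d_i\|$ for all real $x,y$. Since $(1-2\theta)^2=1-4w$, the distance to the chord is at most $w\sqrt{1-w}\,L_i\le\frac{\sqrt3}8L_i$. Likewise, the bracket in $\dot p$ has norm at most $(1-3w)\|d_i\|$, which gives the speed bound. □

**Lemma 2** *If $\Psi_1=0$, the first leg stays within $\frac3{16}L_1$ of its chord. The symmetric statement holds for the last leg.*

*Proof:* Take $t_0=0$ and $h_1=1$. By linearity, $p=q_0+\varphi\Delta_1+\chi v_1$, where the scalar splines $\varphi,\chi$ start at rest from $0$ and satisfy
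$$(\varphi,\dot\varphi)(1)=(1,0),\qquad(\chi,\dot\chi)(1)=(0,1).$$
The second derivatives of $\varphi$, $\varphi+\kappa\chi$ and $\chi$ have the nodal values $(0,6,-6/\ell)$, $(0,2\kappa,0)$ and $(0,-2\ell,\lambda)$, respectively. The first two functions therefore increase from $0$ to $1$, and so does their mean $\varphi+\frac\kappa2\chi$.

The function $\chi$ decreases until a time $t^*$ and then increases to $0$. On $[t^*,1]$, $\ddot\chi$ is linear, nonnegative and increasing. Thus $1=\int_{t^*}^1\ddot\chi\ge\lambda(1-t^*)/2$, and convexity of $\dot\chi$ gives
$$\max|\chi|=\int_{t^*}^1\dot\chi\le\frac{1-t^*}2\le\frac1\lambda .$$

By (2), $\Psi_1=0$ means $\|v_1-\frac\kappa2\Delta_1\|=\frac\kappa2L_1$. The distance from $p$ to the chord point $q_0+(\varphi+\frac\kappa2\chi)\Delta_1$ is therefore at most
$$\frac{\kappa L_1}{2\lambda}=\frac{3\ell L_1}{4(1+\ell)^2}\le\frac3{16}L_1.\qquad\square$$

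Call an inner leg *tame* if $\|f\|^2+3\|e\|^2\le4\|d_i\|^2$. Call the first leg tame if $\Psi_1=0$, and the last if $\Psi_{N-1}=0$. All legs of a balanced timing are tame.

**Lemma 3** *If legs $j$ and $j+1$ are tame and $L_j,L_{j+1}\in[1/K,K]$, then $(v_j,a_j)\ne(0,0)$ and $1/C\le h_{j+1}/h_j\le C$. The constant $C$ depends only on $K,m,\ell,\ell'$.*

*Proof:* Let $r:=\|v_j\|+\|a_j\|^{1/2}$ and $i\in\{j,j+1\}$. Tameness confines $(\Delta_i,h_iv_{i-1},h_iv_i)$ to a compact set. By (1) and (2), $h_ir$ is a continuous function on that set.

This function has no zero. Indeed, $v_j=a_j=0$ forces $d_i=0$ on an end leg. On an inner leg it forces the other velocity to equal $3d_i$, so that $e=2d_i$, contrary to tameness. Hence $h_jr$ and $h_{j+1}r$ both lie between two positive constants. □

### 3.2 EXISTENCE AND UNIQUENESS.

**Lemma 4** *At every balanced timing, the Jacobian of $(\Psi_1,\dots,\Psi_{N-1})$ with respect to $(h_2,\dots,h_N)$ is nonsingular.*

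*Proof:* Consider a first-order variation $\delta h_i=\epsilon_ih_i$ with $\epsilon_1=0$ and all $\delta\Psi_j=0$. Let $\Pi_j$ be the orthogonal projector onto the span of $v_j$, and let $S_j:=I+\Pi_j$. By (4), $S_jv_j=2v_j$ and $S_ja_j=a_j$. It follows that
$$\Theta_j:=\langle\delta v_j+\epsilon v_j,\;S_j(\delta a_j+2\epsilon a_j)\rangle$$
does not depend on $\epsilon$, because the coefficients of $\epsilon$ and $\epsilon^2$ are $2\,\delta\Psi_j$ and $4\Psi_j$. On leg $i$ we may thus evaluate it with $\epsilon=\epsilon_i$.

Put $x:=\delta v_{i-1}+\epsilon_iv_{i-1}$ and $y:=\delta v_i+\epsilon_iv_i$. Multiplying (1) by $h_i$ and differentiating gives
$$h_i(\delta a_{i-1}+2\epsilon_ia_{i-1})=-4x-2y,\qquad h_i(\delta a_i+2\epsilon_ia_i)=2x+4y .$$
Consequently, on an inner leg,
$$\begin{aligned}h_i(\Theta_i-\Theta_{i-1})={}&4\big(\|x\|^2+\langle x,y\rangle+\|y\|^2\big)\\&+\big(4\|\Pi_{i-1}x\|^2+2\langle\Pi_{i-1}x,y\rangle\big)+\big(4\|\Pi_iy\|^2+2\langle\Pi_iy,x\rangle\big)\\ \ge{}&\big(2-\tfrac14\big)\big(\|x\|^2+\|y\|^2\big).\end{aligned}$$
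In the same way, (2) gives $h_1\Theta_1\ge\lambda\|y\|^2$ on the first leg and $-h_N\Theta_{N-1}\ge\lambda'\|x\|^2$ on the last.

Divide each inequality by its $h_i$ and add. The left sides sum to zero, so every $x$ and $y$ vanishes. Comparing the two legs that meet at $q_j$ now yields
$$(\epsilon_j-\epsilon_{j+1})v_j=(\epsilon_j-\epsilon_{j+1})a_j=0 .$$
By Lemma 3, $\epsilon_j=\epsilon_{j+1}$. Hence all $\epsilon_i$ vanish. □

*Proof of Proposition 1:* The bounds follow from Lemmas 1 and 2, since $3/16<\sqrt3/8$. It remains to count the solutions of (4).

*First part: one joint.* By Lemma 3, each intermediate via point is of exactly one of two types, a *stop* ($v_j=0$) or a *pass* ($a_j=0$). Once the types are fixed, (1) and (2) determine each leg:

- At a pass, the velocity is $k\Delta_i/h_i$, with $k\in\{1,\frac32,\kappa,\kappa'\}$.
- At a stop, the acceleration is $k\Delta_i/h_i^2$ if the leg starts there and $-k\Delta_i/h_i^2$ if it ends there, with $k\in\{3,6,\lambda\kappa,\lambda'\kappa'\}$.

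Continuity therefore forces a pass when $\Delta_j\Delta_{j+1}>0$ and a stop otherwise. With these types, continuity at $q_j$ holds for exactly one positive ratio $h_{j+1}/h_j$. So there is exactly one solution.

Its inner legs are affine images of $\theta$, $3\theta^2-2\theta^3$, $(3\theta^2-\theta^3)/2$ or the reversal of the last. Its end legs have the form $\varphi$ or $\varphi+\kappa\chi$. All of these are monotone.

*Second part: several joints.* Fix the data $\Delta=(\Delta_i)$. By Lemma 3, the normalized solutions for all nearby data lie in one compact subset of $(0,\infty)^{N-1}$. By Lemma 4 and the implicit function theorem, each solution is isolated and continues uniquely and analytically to nearby data. Compactness shows that there are finitely many solutions and that no others appear nearby.

Their number is thus locally constant on $(\mathbb R^m\setminus\{0\})^N$, which is connected for $m\ge2$. For collinear via points the spline lies on their line, so by the first part this number is one. □

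## 4. OPTIMALITY OF THE CONSTANT.

### 4.1 REST-TO-REST MOVEMENTS.

**Proposition 2** *Let $q_0,\dots,q_N$, $N\ge3$, run cyclically through the vertices of an equilateral triangle of side $L$. For every timing $(h,\ell,\ell')$, some point of the trajectory has distance at least*
$$\frac{\sqrt3}{8}\Big(1-\frac{64}N\Big)L$$
*from the solid triangle.*

*Proof:* Let $z_j(t)$ be the barycentric coordinate of $p(t)$ that vanishes on the side $[q_{j-1},q_j]$. Extend the index with period 3, so that $z_{j-1}+z_j+z_{j+1}=1$. Along leg $j$, $z_{j-1}$ goes from $0$ to $1$ and $z_{j+1}$ goes from $1$ to $0$. The distance from the triangle is at least $-\frac{\sqrt3}2Lz_j$.

It is therefore enough to assume that $z_j\ge-(1-\varepsilon)/4$ on each inner leg $j$, for some $\varepsilon\in(0,1]$, and to deduce $N\le64/\varepsilon$.

At the time $t_j$, $1\le j\le N-1$, define
$$\xi_j:=\ddot z_j+3(\dot z_j)_+^2,\qquad\eta_j:=\ddot z_{j+1}+3(-\dot z_{j+1})_+^2 .$$
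On an inner leg $j$ put
$$A:=-h_j\dot z_j(t_{j-1}),\quad B:=h_j\dot z_j(t_j),\quad P:=h_j\dot z_{j-1}(t_{j-1}),\quad R:=-h_j\dot z_{j+1}(t_j).$$
Equation (1) gives
$$\begin{aligned}X&:=h_j^2\xi_j=4B-2A+3B_+^2,& U&:=h_j^2\eta_j=6-4R-2P+2A+3R_+^2,\\ Y&:=h_j^2\eta_{j-1}=4A-2B+3A_+^2,& V&:=h_j^2\xi_{j-1}=6-4P-2R+2B+3P_+^2.\end{aligned}$$
The assumption on $z_j$ becomes
$$\theta(1-\theta)\big[(1-\theta)A+\theta B\big]\le\frac{1-\varepsilon}4\quad(0\le\theta\le1),\qquad\text{so}\quad A+B\le2(1-\varepsilon). \tag{7}$$
Time reversal exchanges $\xi$ with $\eta$, $A$ with $B$, and $P$ with $R$.

*First part: $\xi_{j-1}\le\eta_{j-1}$ implies $\xi_j<\eta_j$.*

We must exclude that $Y\ge V$ and $X\ge U$ both hold. By symmetry, assume $D:=B-A\ge0$. For $k>0$, maximizing over $P$ and $R$ gives
$$(X-U)+k(Y-V)\le3(B_+^2-1)+3k(A_+^2-1)-4(k-1)D+\frac{(k-1)^2(k+1)}{3k}. \tag{8}$$

If $A\ge0$, then (7) gives $B<1+D/2$, $A<1-D/2$ and $D<2$. With $k=1+D$, the right side of (8) is strictly smaller than
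$$D^2\Big[\tfrac34(2+D)-7+\frac{2+D}{3(1+D)}\Big]\le0 .$$

If $A<0$, take $k=3$, so that the right side is $3B_+^2-8D-92/9$. For $B\le3$ this is negative, because $D\ge B_+$. For $B>3$, (7) at $\theta=1-1/B$ gives
$$\frac AB+B-1\le\frac{B^2}{4(B-1)}\le\frac{3B}8 .$$
Hence $D\ge\frac58B^2$, and the right side is again negative.

*Second part: if $\xi_j>\eta_j$ for $1\le j\le n$, then $n\le31/\varepsilon$.*

(a) *Sign conditions.* We prove by induction, for $j\le n$, the property
$$\dot z(t_j)>0\ \Longrightarrow\ \ddot z(t_j)\ge0\qquad\text{for }z=z_j\text{ and }z=z_{j+1}. \tag{9}$$
For $j=1$ it follows from (2), since these coordinates change by $0$ and $-1$ over the first leg.

Assume (9) at $j-1$. On leg $j$ it gives $2P\le\max\{0,3+B-R\}$, and it gives $B\le2A$ whenever $A<0$. The first of these yields
$$0<X-U\le4(B-A)+3B_+^2-6+\max\{\tfrac43,B+\tfrac{15}4\}.$$
The right side is negative if $A<0$, and also if $A\ge0$ and $B\le\frac13$. Together with (7), this shows
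$$A\ge0,\qquad\tfrac13<B<2,\qquad4A<5B+3B^2 .$$
It follows that $A\le2B$, from (7) if $B\ge\frac23$ and from the last inequality otherwise. This proves (9) for $z_j$. If $R<0$, then
$$h_j^2\ddot z_{j+1}(t_j)=6-4R-2P+2A\ge3-B-3R>0,$$
which proves (9) for $z_{j+1}$.

For $3\le j\le n$ the previous leg has $B>0$. Hence $P>0$ and $2P\le3+B-R$, so
$$U\ge3R_+^2-3R+3-B+2A\ge\tfrac94-B+2A>\tfrac14. \tag{10}$$
Since $X<20$, the ratio $\varrho_j:=\xi_j/\eta_j$ lies in $(1,80)$ for $3\le j\le n$.

(b) *Rescaling.* Let $4\le j\le n-1$. Then $X,Y,U,V>0$ and $\varrho_j/\varrho_{j-1}=XY/(UV)$. Also $R\ge0$, because the next leg has $A\ge0$.

If $3A\le B$, then $A\le\frac12$ and $Y\le\frac{11}2A-2B<0$, which is impossible. Thus $B<3A$ and $B<\frac32$. From $U<X$ and (10),
$$3R^2-3R+3<5B-4A+3B^2<\tfrac{11}3B+3B^2<\tfrac{49}4,$$
so $R<\frac73$. Therefore $V-2B=3P^2-4P+6-2R>0$. Moreover $U>2A$ by (10).

Let $s:=2/(A+B)\ge1+\varepsilon$. Denote by a bar the value obtained on replacing $(A,B)$ by $(sA,sB)$, with $P$ and $R$ unchanged. The last two inequalities give $\bar U\le sU$ and $\bar V\le sV$. Clearly $\bar Y\ge sY$. Since $B>\frac13$, we have $X\le15B^2$, so
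$$\bar X=sX+3s(s-1)B^2\ge s(1+\varepsilon/5)X .$$
Hence $\bar X>\bar U$ and
$$(1+\varepsilon/5)\,\frac{\varrho_j}{\varrho_{j-1}}\le\frac{\bar X\bar Y}{\bar U\bar V}. \tag{11}$$

(c) *The right side of (11) is at most one.* Write $sA=1-y$ and $sB=1+y$, so that $-\frac13\le y<\frac12$. Then $\bar X=5+12y+3y^2$ and
$$\bar X\bar Y=25-114y^2+9y^4\le25-111y^2 .$$
With $\alpha:=P-1$, $\beta:=R-1$ and $\zeta:=2(\alpha-\beta+y)$, we have
$$\bar U=5-\zeta+3\beta^2\ge\tfrac{13}4-3y,\qquad\bar V=5+\zeta+3\alpha^2\ge2+2y .$$
These lower bounds come from (10) and from $V>2B$. Since $\frac16+\frac1{15}+\frac1{60}=\frac14$, the Cauchy–Schwarz inequality gives
$$\zeta^2\le6\alpha^2+15\beta^2+60y^2,$$
and the same holds with $\alpha$ and $\beta$ exchanged. There are three cases.

- If $\zeta\ge0$ and $y\le\frac5{12}$, then $\bar U\ge2$, and
$$\bar U\bar V=25-\zeta^2+3\beta^2(5+\zeta)+3\alpha^2\bar U\ge25-60y^2 .$$
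- If $\zeta\ge0$ and $y>\frac5{12}$, then $\bar U\bar V\ge\frac74\cdot5>25-111y^2$.
- If $\zeta<0$, then $\bar X>\bar U>5$. Hence $y>0$ and $\bar V\ge2$, and
$$\bar U\bar V=25-\zeta^2+3\alpha^2(5-\zeta)+3\beta^2\bar V\ge25-60y^2 .$$

In every case $\bar U\bar V\ge\bar X\bar Y$. Multiplying (11) over $j$ gives $(1+\varepsilon/5)^{n-4}<80$. As $\ln(1+\varepsilon/5)\ge\varepsilon/6$, we obtain $n\le31/\varepsilon$.

*Conclusion.* Let $n\ge0$ be the largest index with $\xi_j>\eta_j$ for $1\le j\le n$. By the first part, $\xi_j<\eta_j$ for $n+2\le j\le N-1$. Apply the second part to the trajectory and to its time reversal. This gives $n\le31/\varepsilon$ and $N-n-2\le31/\varepsilon$, so $N\le64/\varepsilon$. □

### 4.2 CYCLIC MOVEMENTS.

Now let $q_N=q_0$, $N\ge3$, and let $p$ be the periodic $C^2$ cubic spline, as in [5]. There are no free knots, and (1) holds on every leg.

**Proposition 3** *Every closed polygon with all $\Delta_i\ne0$ has a timing for which the periodic spline satisfies (5). For the equilateral triangle, no timing achieves a smaller constant.*

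*Proof:* Let $G_i(h):=\Psi_i-\Psi_{i-1}$, so that $\sum_iG_i=0$. Consider the map that sends $h$ to the projection of $h-G(h)$ onto $[\varepsilon,1]^N$. By Brouwer's theorem it has a fixed point in this box.

At the fixed point, $G_i>0$ implies $h_i=\varepsilon$. Similarly, $G_i<0$ implies $h_i=1$, and then $G_i\ge-3L_i^2$ by (6). Every $G_i$ is therefore at most $3\sum_kL_k^2$.

For small $\varepsilon$ it follows that $h_i^3G_i\le L_i^2$ for all $i$, so all legs are tame. Lemma 3 then bounds $\max h_i/\min h_i$ independently of $\varepsilon$. For $\varepsilon$ small enough, the values $\varepsilon$ and $1$ cannot both occur. Thus all $G_i$ vanish, and Lemma 1 gives (5).

For the triangle, assume $h_1\ge h_2,h_3$. Put $\alpha:=\ddot z_1(t_1)$ and $\beta:=\ddot z_1(t_0)$. Eliminating $\ddot z_1(t_2)$ from the three spline equations gives
$$\begin{aligned}(h_1+h_2)(h_2+2h_3)\,\alpha+h_3(h_1-h_2)\,\beta&=6(h_2+h_3)/h_2,\\ h_2(h_1-h_3)\,\alpha+(h_1+h_3)(h_3+2h_2)\,\beta&=6(h_2+h_3)/h_3 .\end{aligned}$$
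Cramer's rule shows that $\alpha,\beta>0$. Adding the equations and dividing by $h_2+h_3$ gives
$$(2h_1+h_2)\alpha+(2h_1+h_3)\beta=6/h_2+6/h_3 .$$
Hence $h_1^2(\alpha+\beta)\ge4$. At the middle of leg 1 we get $z_1=-h_1^2(\alpha+\beta)/16\le-\frac14$, which is a distance of at least $\frac{\sqrt3}8L$. □

## 5. FEASIBILITY UNDER TORQUE LIMITS.

Define the corridor of relative width $\rho\ge0$ by
$$\mathcal T_\rho:=\bigcup_{i=1}^N\big\{x\in\mathbb R^m:\operatorname{dist}(x,[q_{i-1},q_i])\le\rho L_i\big\},$$
and consider the static condition
$$\hat\tau_k>\max_{x\in\mathcal T_\rho}|g_k(x)|,\qquad k=1,\dots,m. \tag{12}$$

**Proposition 4** *Consider the rest-to-rest problem of §2.*

*(i) Suppose (12) holds with $\rho=\sqrt3/8$, or with $\rho=0$ when $m=1$. Then, for any positive speed limits and any $\nu$, there is a feasible timing whose trajectory lies in $\mathcal T_\rho$.*

*(ii) Let $\rho<\sqrt3/8$ and $m=2$, and let the torque limits be any positive numbers. There exist via points and a model (3), with $M=I$, $c=0$ and $g$ the gradient of a $C^1$ potential, for which (12) holds and no timing is feasible.*

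*Proof:* (i) Take a balanced timing and multiply $h$ by $\Lambda$. The path does not change, and by Proposition 1 it lies in the compact set $\mathcal T_\rho$. Velocities are $O(\Lambda^{-1})$ and accelerations are $O(\Lambda^{-2})$. The tool speeds and $\tau-g(p)$ thus tend uniformly to zero, and all constraints hold for large $\Lambda$.

(ii) Use the via points of Proposition 2, with $N$ so large that
$$\delta:=\Big[\tfrac{\sqrt3}8\big(1-\tfrac{64}N\big)-\rho\Big]L>0 .$$
Let $\mathcal P\supseteq\mathcal T_\rho$ be the convex set of points within $\rho L$ of the solid triangle. Take the potential $-K\operatorname{dist}(x,\mathcal P)^2$. Then $g=0$ on $\mathcal P$, so (12) holds.

For any timing, consider an instant at which $\operatorname{dist}(p,\mathcal P)$ is largest. By Proposition 2 this distance is at least $\delta$, so the instant is not an end point. Let $u$ be the unit vector pointing to $p$ from its nearest point in $\mathcal P$.

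By convexity, $\langle u,p(t)\rangle$ is maximal at this instant, so $\langle u,\ddot p\rangle\le0$. Since $g(p)=-2K\operatorname{dist}(p,\mathcal P)\,u$, we get $\langle u,\tau\rangle\le-2K\delta$. For $K>\|\hat\tau\|/(2\delta)$ a torque limit is violated. □

The potential in (ii) is constructed for the purpose and does not come from a particular linkage. It shows that, for the general model (3), the feasibility statement of [1] needs more than an envelope containing the via points, even a convex one. By (i), it suffices that the envelope contain $\mathcal T_{\sqrt3/8}$.

## 6. AN EXAMPLE.

Take three via points and $\ell=\ell'$. Let $\gamma$ be the cosine of the angle between $\Delta_1$ and $\Delta_2$, and put $k:=L_2/L_1$ and $x:=\|d_2\|/\|d_1\|$. By (2), $v_1$ is proportional to $d_1/h_1+d_2/h_2$, and $a_1$ is proportional to $d_2-d_1$. Condition (4) becomes
$$x^2(x-\gamma)=k(1-\gamma x),\qquad h_2/h_1=k/x .$$

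| Turn at $q_1$ | $\gamma$ | $h_2/h_1$ |
|---|---|---|
| none | $1$ | $k$ |
| right angle | $0$ | $k^{2/3}$ |
| reversal | $-1$ | $k^{1/2}$ |

In this example the balanced timing is the chord-length rule on a straight line and the centripetal rule at a reversal. At a right angle it lies between them.

## 7. CONCLUSIONS.

When consecutive via points are distinct, timing alone can confine a rest-to-rest or cyclic cubic spline to a joint-space corridor of relative width $\sqrt3/8$. With two or more joints, no smaller width works for all data. For rest-to-rest movements, the balanced timing is unique up to scale once $\ell$ and $\ell'$ are fixed. Under (12) with this width, slowing it down gives a feasible starting point for the optimization in [1].

The balanced timing can be followed by continuation from the explicit collinear solution, and Lemma 4 shows that no singular Jacobian is met. We have not bounded the cost of this computation, and we do not claim that the timing minimizes travelling time. The corresponding width for splines of higher degree is left open.
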